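# The worst-case information loss of classification by convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pötzelberger and Strasser compress a distribution into $m$ classes by maximizing an information measure defined by a convex function $f$. We ask how well $f$ can be chosen if the partition is afterwards judged by all 1-Lipschitz convex functions. For distributions on the unit cube of fixed dimension $d$, the smallest worst-case loss has order $m^{-(d+2)/(d(d+1))}$, and $k$-means attains it. The lower bound holds for every integrable convex function, which may depend on $m$. If $f$ is picked from a list of $2^b$ functions, $1\le b\le m$, after the distribution is known, the worst-case loss is still at least of order $m^{-2/d}(m/b)^{1/(d+1)}$. Generalized principal points do polynomially better. With a penalty depending only on $m$ and $d$, their best worst-case loss has order $m^{-1/(d-1)}$ for $d\ge3$, and $m^{-2/d}$ up to logarithms for $d\le2$. All statements concern global optima. In the lower bounds for $f$, classes that can be merged at no cost are merged.

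*Key words and phrases:* classification, information in a partition, convex function, principal points, minimax lower bound

## 1 Introduction

### 1.1 Background

A distribution $P$ on $\mathbb R^d$ can be compressed by choosing a partition and replacing each observation by the mean of its class. The classical choice is the minimum variance, or $k$-means, partition. Pötzelberger and Strasser [13] embed it in a family of methods indexed by a convex function. The same family is now known as Bregman clustering (Banerjee et al. [1]).

The theorems of [13] establish duality, existence and consistency for the whole family, and several new convex functions are proposed there. Those theorems do not say how much information can be gained by a good choice of the function. We answer this question in the worst case.

### 1.2 The question

Let $X$ have distribution $P$. The $f$-information of a partition $\mathcal B$ is
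$$I_f(\mathcal B,P)=\int f\big(E(X|\mathcal B)\big)\,dP .$$
The introduction of [13] compares the following two generalizations of $k$-means and argues for the first.

**(1.1) PROBLEM:** *Given a convex function $f$, maximize $I_f(\mathcal B,P)$ over all partitions with at most $m$ classes. A solution is called $f$-optimal.*

**(1.2) PROBLEM:** *(Generalized principal points, Pollard [11]) Given an increasing function $\Phi$, minimize $\int\min_j\Phi(\|X-a_j\|)\,dP$ over $a_1,\dots,a_m\in\mathbb R^d$, and assign each point to a nearest $a_j$. The resulting partition is called $\Phi$-optimal.*

Compressed data are usually put to uses which were not fixed in advance. We therefore judge a partition by a whole class of information measures.

**(1.3) DEFINITION** *Let $K=(0,1)^d$ and let $\mathcal G$ be the set of convex 1-Lipschitz functions on $K$. For a distribution $P$ on $K$ put*
$$L_g(\mathcal B,P)=\int g\,dP-I_g(\mathcal B,P),\qquad \Lambda(\mathcal B,P)=\sup_{g\in\mathcal G}L_g(\mathcal B,P).$$
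*We call $\Lambda$ the information loss of $\mathcal B$.*

If $X$ is a vector of posterior probabilities, then $\Lambda$ is, up to constants, the largest increase in Bayes risk over all decision problems with losses in $[0,1]$ (Example (3.3)).

### 1.3 Comments on earlier work

When $g$ is known in advance, the best worst-case rate for $L_g$ is $m^{-2/d}$. This goes back to the approximation of convex sets by polytopes (Dudley [5]; see Lemma (5.5)). Kartowsky and Tal [7] obtain this rate for mutual information. Boutoille and Pagès [3] determine the asymptotic constant for smooth convex functions.

Less is known when the partition is optimized for one function and judged by another. Nguyen, Wainwright and Jordan [10] and Duchi, Khosravi and Ruan [4] determine when two criteria rank all quantizers alike. Pötzelberger [12] characterizes the quantizations which are maximal in the convex order. These results give no rates.

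For $k$-means, the only published distribution-free bounds on the worst case of $\Lambda$ that we know are the Lipschitz estimate $O(m^{-1/d})$ and the lower bound $m^{-2/d}$. For $d=1$, Lemaire, Montes and Pagès [8] prove the rate $m^{-2}$ for Lipschitz convex test functions and a fixed, sufficiently regular density. Our results show that the distribution-free rate on the line is $m^{-3/2}$, and that no other convex function improves it.

We borrow several devices. The insertion of one prototype is used by Graf, Luschgy and Pagès [6], and the pigeonhole argument for a cheap merger appears in [7]. The symmetric sets in section 4 are versions of Macbeath's regions [9]. Distributions on separated pairs of points occur in Bartlett, Linder and Lugosi [2].

### 1.4 Overview of the results

Throughout,
$$\gamma=\frac{d+2}{d(d+1)}=\frac2d-\frac1{d+1}.$$

The main result is the lower bound (Theorem (2.3)). Take any list of at most $2^b$ integrable convex functions on $K$, where $1\le b\le m$. We construct one distribution and one $g\in\mathcal G$ for which all their optimal partitions, after costless mergers, lose at least a constant times $m^{-2/d}(m/b)^{1/(d+1)}$. The constant depends only on $d$. The functions may be nonsmooth, degenerate or arbitrarily anisotropic.

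For a single function the bound is $m^{-\gamma}$. It is attained by every function whose Hessian is bounded above and below by fixed positive constants (Theorem (2.4)). Hence the freedom to choose $f$ does not improve the worst-case order of $k$-means.

The freedom to choose $\Phi$ does improve it (Theorem (2.6)). Already $k$-medians has a better exponent than every convex function, in every dimension. Thus Problem (1.2) preserves convex information measures better in the worst case than Problem (1.1), although only the latter is defined in terms of them.

The hard distributions depend on $m$. We do not claim that the dependence on $b$ is sharp, and we do not treat arbitrary fixpoints of the algorithm in [13].

### 1.5 Organization

Section 2 states the results and section 3 gives examples. The proofs are in section 4. The elementary convex geometry they need is in section 5.

## 2 Detailed results

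### 2.1 Conventions

The letters $c,C$ denote positive constants which depend only on $d$, unless stated otherwise. Partitions are measurable, and classes of probability zero are discarded.

**(2.1) ASSUMPTION**
1. *$f:K\to\mathbb R$ is convex and Lebesgue integrable.*
2. *$\Phi:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing, with $\Phi(0)=0$.*

By [13, Theorem (2.14)], an $f$-optimal partition exists whenever $P(K)=1$ and $f$ is $P$-integrable. (Apply that theorem to the lower semicontinuous extension of $f$.) A $\Phi$-optimal partition exists by compactness.

**(2.2) DEFINITION** *An $f$-optimal partition is reduced if merging any two of its classes strictly decreases $I_f$.*

Every $f$-optimal partition can be merged into a reduced one. If $P$ has a positive density and $f$ is not a maximum of fewer than $m$ affine functions, then every $f$-optimal partition is reduced (see the remark after (4.2)). For such $P$ the definition matters only when the criterion has no use for some of the classes.

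### 2.2 The lower bound

**(2.3) THEOREM** *Let $1\le b\le m$, and let $\mathcal F$ be a set of at most $2^b$ functions satisfying (2.1). There are a distribution $P$ with a bounded positive density on $K$ and a function $g\in\mathcal G$ such that*
$$L_g(\mathcal B,P)\ \ge\ c\,m^{-2/d}\Big(\frac mb\Big)^{1/(d+1)}$$
*for every $f\in\mathcal F$ and every reduced $f$-optimal partition $\mathcal B$.*

The partition which is optimal for $g$ itself loses at most $Cm^{-2/d}$. To come within a constant factor of that rate for all $P$ and $g$, a list must therefore be exponentially long in $m$.

The exponent is easiest to understand for $k$-means. Spread half of the mass uniformly over $K$ and half over a slab of thickness $\delta$. In the uniform part, one class is worth about $m^{-1-2/d}$. In the slab, splitting a class of diameter $\delta$ gains about $\delta^{d+1}$. So the slab is not resolved if $\delta$ is below $m^{-\gamma}$, and a function which bends inside it loses about $\delta$. For general $f$ the classes have no common size or shape, and the proof replaces this calculation by a packing argument.

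### 2.3 The bound is attained

**(2.4) THEOREM** *Suppose that $f-\alpha\|\cdot\|^2/2$ and $\beta\|\cdot\|^2/2-f$ are convex on $K$, where $0<\alpha\le\beta$. For every distribution $P$ on $K$ and every $f$-optimal partition,*
$$\Lambda(\mathcal B,P)\le C(d,\beta/\alpha)\,m^{-\gamma}.$$

Let $\Lambda_m(f)$ be the supremum of $\Lambda(\mathcal B,P)$ over all $P$ on $K$ for which $f$ is integrable and all $f$-optimal $\mathcal B$. Theorem (2.3) with $b=1$ and Theorem (2.4) give the minimax rate.

**(2.5) COROLLARY** *With the infimum over all $f$ satisfying (2.1),*
$$c\,m^{-\gamma}\le\inf_f\Lambda_m(f)\le\Lambda_m(\|\cdot\|^2)\le C\,m^{-\gamma}.$$

### 2.4 Principal points

Let $\Lambda_m^*(\Phi)$ be the supremum of $\Lambda(\mathcal B,P)$ over all $P$ on $K$ and all $\Phi$-optimal $\mathcal B$. Put $\Lambda_m^*=\inf_\Phi\Lambda_m^*(\Phi)$, where $\Phi$ satisfies (2.1).

**(2.6) THEOREM** *Let $m\ge2$.*

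1. *For $\Phi(r)=r$ we have $\Lambda_m^*(\Phi)\le Cm^{-(d+1)/d^2}$ if $d\ge2$, and $\Lambda_m^*(\Phi)\le Cm^{-2}\log m$ if $d=1$.*
2. *If $d\ge3$, then $c\,m^{-1/(d-1)}\le\Lambda_m^*\le C\,m^{-1/(d-1)}$.*
3. *If $d\le2$, then $c\,m^{-2/d}\le\Lambda_m^*\le C\,m^{-2/d}(\log m)^d$.*

Note that $(d+1)/d^2>\gamma$ for every $d$.

## 3 Examples

**(3.1) EXAMPLE** Ignoring logarithms, the worst-case loss decays with the following exponents.

| | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| best convex function, and $k$-means | $3/2$ | $2/3$ | $5/12$ |
| $k$-medians (at least) | $2$ | $3/4$ | $4/9$ |
| best principal points | $2$ | $1$ | $1/2$ |
| $g$ known in advance | $2$ | $1$ | $2/3$ |

**(3.2) EXAMPLE** The functions $\sqrt{1+\|x\|^2}$ and $2\ln\cosh(\|x\|/2)$ of [13, section 3] satisfy the hypothesis of Theorem (2.4). So does Huber's function with threshold at least $\sqrt d$. Their worst-case loss has exact order $m^{-\gamma}$. One may also tune a scale, an exponent or a linear transformation to the distribution. If the tuning runs over a fixed grid of size polynomial in $m$, Theorem (2.3) limits the gain to a factor of order $(\log m)^{1/(d+1)}$.

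Kohonen's function $f(x)=\|x\|$ is much worse. For $d\ge2$ take distinct unit vectors $u_1,\dots,u_m$ with positive coordinates, and let $P$ be uniform on the points $u_j/4$ and $3u_j/4$. The only $f$-optimal partition groups the points by rays. It loses $1/8$ for $g(x)=(\|x\|-1/2)_+$, whatever the value of $m$.

**(3.3) EXAMPLE** Let a label take the values $0,\dots,d$, and let $X$ list the posterior probabilities of $1,\dots,d$. For a loss function with values in $[0,1]$, the negative of the minimal posterior risk is a convex $\sqrt d$-Lipschitz function $g$ of $X$. Then $L_g$ is the increase in Bayes risk when only the class of $X$ is recorded. Conversely, every member of $\mathcal G$ arises in this way, up to an additive constant and a factor depending on $d$: take its support functions as actions.

The probability simplex contains the cube $(0,1/d)^d$. After rescaling, Theorem (2.3) therefore applies to quantization by any continuous concave impurity measure.

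## 4 Proofs

A *minorant* of a convex function is an affine function below it on $K$. A *support function* at $x$ is a minorant which agrees with it at $x$. For $P(A)>0$ put
$$J_g(A)=\int_Ag\,dP-P(A)\,g(E(X|A))=\min_\ell\int_A(g-\ell)\,dP,\tag{4.1}$$
where $\ell$ runs over the minorants of $g$. Then $L_g(\mathcal B,P)=\sum_jJ_g(B_j)$. Moreover, $J_g(A)\ge\sum_kJ_g(A_k)$ for disjoint subsets $A_k$ of $A$.

Let $\mathcal B$ be $f$-optimal, with class means $\bar x_j$. Choose support functions $\ell_j$ of $f$ at $\bar x_j$, and put $F=\max_j\ell_j$. For every partition $(A_j)$ with at most $m$ classes and all minorants $\tilde\ell_j$ of $f$,
$$\sum_j\int_{A_j}\tilde\ell_j\,dP\ \le\ I_f(\mathcal B,P)=\sum_j\int_{B_j}\ell_j\,dP.\tag{4.2}$$

If $\mathcal B$ has fewer than $m$ classes, (4.2) gives $\int\max(F,\ell)\,dP\le\int F\,dP$ for every minorant $\ell$. When $P$ has a positive density, this forces $f=F$. That proves the assertion following Definition (2.2).

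We begin with the lower bound. Call $P$ *admissible* if it has a bounded density which is at least $1/2$ on $K$. Until the proof of Theorem (2.3) is complete, $P$ is admissible and $\mathcal B$ is a reduced $f$-optimal partition. The first lemma provides a number which bounds gains from above and the cost of mergers from below.

**(4.3) LEMMA** *Up to null sets, the classes of $\mathcal B$ are open convex sets. There is a number $\lambda>0$ with the following properties.*

1. *$\int(\ell-F)_+\,dP\le\lambda$ for every minorant $\ell$ of $f$.*
2. *After excluding at most four exceptional classes, any two distinct classes $B_j,B_k$ and any minorant $\ell$ satisfy*
$$P(B_j)(f-\ell)(\bar x_j)+P(B_k)(f-\ell)(\bar x_k)\ge\lambda/2.$$

*Proof:* The $\ell_j$ are distinct, since two classes with the same support function could be merged at no cost. By (4.2), $\int F\,dP\le\sum_j\int_{B_j}\ell_j\,dP$. Hence $B_j$ agrees almost everywhere with $\{x\in K:\ell_j(x)>\ell_k(x)\text{ for all }k\ne j\}$. In particular, the left side in assertion 2 equals $\int_{B_j\cup B_k}(F-\ell)\,dP$. This is at least the decrease of $I_f$ caused by merging the two classes.

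Let $\lambda_0=\sup_\ell\int(\ell-F)_+\,dP$, which is finite. If $\lambda_0=0$, let $\lambda$ be the smallest decrease caused by a merger, or $1$ if there is only one class.

Otherwise put $\lambda=\lambda_0$. Choose a minorant $\ell^*$ for which the numbers $w_j=\int_{B_j}(\ell^*-F)_+\,dP$ have sum at least $9\lambda/10$. Call $B_j$ exceptional if $w_j>\lambda/5$. There are at most four such classes.

Given two other classes, merge them and use $\ell$ on their union. Form a new class $\{\ell^*>F\}\setminus(B_j\cup B_k)$ and use $\ell^*$ on it. Keep the old support functions elsewhere. The number of classes has not increased, so (4.2) yields
$$\int_{B_j\cup B_k}(F-\ell)\,dP\ \ge\sum_{l\ne j,k}w_l\ \ge\ \lambda/2.\qquad\square$$

We identify the classes with these convex sets. For a class $B$ of volume $v$, Lemma (5.1) gives a point $z\in B$ such that $V=(B-z)\cap(z-B)$ has volume at least $2^{-d}v$. For $0<\tau<1$ define the *core*
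$$B^\tau=z+(1-\tau)(B-z).$$
By convexity, $B^\tau+\tau V\subseteq B$ and $B^\tau+(\tau/2)V\subseteq B^{\tau/2}$. For $B=B_j$ write $\bar x_B=\bar x_j$ and $\varphi_B=f-\ell_j$. This function is convex and nonnegative on $K$, and it vanishes at $\bar x_B$.

**(4.4) LEMMA** *If the density of $P$ is at least $\rho$ on $B$, then $\varphi_B\le(2/\tau)^d\lambda/(\rho v)$ on $B^\tau$.*

*Proof:* Let $\ell$ support $f$ at $x\in B^\tau$. On $x+\tau V$ the function $\ell-F$ is affine, and by symmetry its average is $\varphi_B(x)$. Lemma (4.3) gives $\lambda\ge\rho\,\varphi_B(x)\operatorname{vol}(\tau V)$. $\square$

Next we describe where, and in which directions, $f$ is nearly affine. This description must not depend on $P$. Fix $\delta>0$, write $\Delta_hf(x)=f(x+h)+f(x-h)-2f(x)$, and put
$$M(x,s)=\{h:\ x\pm h\in K,\ \Delta_hf(x)\le s\},$$
$$s(x)=\inf\{s\ge0:\operatorname{vol}M(x,s)>\delta^d\}.$$
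The sets $M(x,s)$ are convex, symmetric and increasing in $s$. They do not change if an affine function is subtracted from $f$.

Let $E_i$ be the set of points $x$ with $s(x)<\infty$ such that, for every $s>s(x)$, some $h\in M(x,s)$ has $|h_i|\ge\delta/2$. A set of volume greater than $\delta^d$ does not fit into $[-\delta/2,\delta/2]^d$. By monotonicity in $s$, the sets $E_1,\dots,E_d$ therefore cover $\{s(x)<\infty\}$.

These objects are Borel measurable. Indeed, it suffices to consider rational $s$, the volume is measurable by Fubini's theorem, and the condition on $h$ defines a projection of a $\sigma$-compact set.

**(4.5) LEMMA** *There are constants $\varepsilon,c_0\in(0,1)$ and $C_0$, depending only on $d$, such that $\delta\le\varepsilon m^{-1/d}$ implies*
$$\operatorname{vol}\{x:\ s(x)\le C_0\,\delta^2m^{1+2/d}\lambda\}\ge c_0 .$$

*Proof:* The classes of volume $v\ge1/(2m)$ cover at least half of $K$. For such a class, Lemma (4.4) with $\rho=\tau=1/2$ gives $0\le\varphi_B\le C\lambda/v$ on $z+V/2$. This set has volume at least $4^{-d}v$.

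Apply Lemma (5.4) to it with $t=C_1\delta v^{-1/d}$. Choose $C_1$ so large that the sets of increments provided by that lemma have volume greater than $\delta^d$. Then choose $\varepsilon$ so small that $t\le1$. On a subset of $B$ of volume at least $cv$ we obtain
$$s(x)\le Ct^2\lambda/v\le C_0\,\delta^2m^{1+2/d}\lambda .$$
Summing over these classes proves the assertion. $\square$

Assume $\delta\le\varepsilon m^{-1/d}$. Let $s_0$ be the smallest number with $\operatorname{vol}\{s(x)\le s_0\}\ge c_0$. It is finite, by Lemma (4.5) applied to the uniform distribution. Put $G_i=E_i\cap\{s(x)\le s_0\}$. The number $s_0$ and the sets $G_i$ depend only on $f$ and $\delta$. For every admissible $P$ and every reduced optimal partition,
$$\sum_{i=1}^d\operatorname{vol}G_i\ge c_0,\qquad s_0\le C_0\,\delta^2m^{1+2/d}\lambda.\tag{4.6}$$

Set $\kappa=c_0/(2d)$. The following lemma is the main step. It says that a thin box which contains a fixed proportion of $G_i$ cannot be cut finely in all directions.

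**(4.7) LEMMA** *There is $\eta>0$, depending only on $d$, with the following property. Let $S\subseteq K$ be an open axis-parallel box with side lengths $\delta_1,\dots,\delta_d$, where $\delta_i=\delta$. Suppose that $P$ has constant density $\rho\ge1$ on $S$, and that*
$$\rho\,\delta^{d+2}\le(\varepsilon m^{-1/d})^{d+2},\qquad\operatorname{vol}(G_i\cap S)\ge\kappa\operatorname{vol}S.\tag{4.8}$$
*Call a piece $B\cap S$, $B\in\mathcal B$, small if its width in the $l$-th coordinate is at most $\eta\delta_l$ for every $l$. Then the pieces which are not small have total volume at least $(\kappa/2)\operatorname{vol}S$.*

*Proof:* Let $\tau=\kappa/(4d)$ and $\eta\le1/4$. We bound the part of $G_i\cap S$ covered by small pieces.

Small pieces whose closure meets $\partial S$ lie in a boundary layer of volume at most $2d\eta\operatorname{vol}S$. By convexity, every other nonempty small piece is a whole class contained in $S$. The exceptional classes among these have total volume at most $4\eta\operatorname{vol}S$. The sets $B\setminus B^\tau$ with $B\subseteq S$ have total volume at most $d\tau\operatorname{vol}S=(\kappa/4)\operatorname{vol}S$.

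What remains is covered by the family $\mathcal H$ of small, nonexceptional classes $B\subseteq S$ whose core meets $G_i$. It suffices to prove
$$\sum_{B\in\mathcal H}\operatorname{vol}B\le C\eta\operatorname{vol}S,\tag{4.9}$$
because the small pieces then cover at most $(\kappa/2)\operatorname{vol}S$ of $G_i\cap S$ once $\eta$ is small enough. We prove (4.9) by attaching to the classes of $\mathcal H$ disjoint sets of much larger volume.

Fix $B\in\mathcal H$ of volume $v$ and a point $x\in B^\tau\cap G_i$. Put
$$\sigma=\lambda/P(B)=\lambda/(\rho v),\qquad A=(4/\tau)^d.$$

*Step 1: a bound for $s(x)$.* Lemma (4.4) gives $\varphi_B\le A\sigma$ on $B^{\tau/2}$. Hence $M(x,2A\sigma)$ contains $(\tau/2)V$, whose volume is at least $v/A$. If $v>A\delta^d$, this shows that $s(x)\le2A\sigma$. If $v\le A\delta^d$, then (4.6) and (4.8) give
$$s(x)\le s_0\le\frac{C_0\lambda}{\rho\delta^d}\le C_0A\sigma .$$
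In both cases $s(x)<(C_0+2)A\sigma$.

*Step 2: a large set on which $\varphi_B$ is small.* Since $x\in E_i$, some $h\in M(x,(C_0+2)A\sigma)$ has $|h_i|\ge\delta/2$. Shrink $h$ until $\max_l|h_l|/\delta_l=1/2$, and let $l$ attain this maximum. With $A_1=(C_0+4)A$ we have
$$\varphi_B(x+h)\le\Delta_h\varphi_B(x)+2\varphi_B(x)\le A_1\sigma .$$
Thus $\varphi_B\le A_1\sigma$ on $Z=\operatorname{conv}(B^\tau\cup\{x+h\})$. This set lies in $K$ and in the box $S^*$ concentric with $S$ and of twice its side lengths.

The core has volume at least $v/2$, and its width in coordinate $l$ is at most $\eta\delta_l$. So one of its sections orthogonal to the unit vector $e_l$ has $(d-1)$-volume at least $v/(2\eta\delta_l)$. The cone over this section with apex $x+h$ has height at least $\delta_l/4$. Therefore
$$\operatorname{vol}Z\ge\frac{v}{8d\eta}.$$

*Step 3: disjointness.* Let $\theta=1/(10A_1)$ and $Z_B=\bar x_B+\theta(Z-\bar x_B)\subseteq S^*$. For $u\in Z_B$, the point $2u-\bar x_B$ belongs to $\bar x_B+2\theta(Z-\bar x_B)$. Since $\varphi_B(\bar x_B)=0$, convexity gives $\varphi_B(2u-\bar x_B)\le\sigma/5$. If $\ell$ supports $f$ at $u$, then
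$$\begin{aligned}(f-\ell)(\bar x_B)&\le(f-\ell)(\bar x_B)+(f-\ell)(2u-\bar x_B)\\&=\varphi_B(\bar x_B)+\varphi_B(2u-\bar x_B)-2\varphi_B(u)\le\sigma/5 .\end{aligned}$$
Hence $P(B)(f-\ell)(\bar x_B)\le\lambda/5$. A point $u$ lying in two of the sets $Z_B$ would contradict assertion 2 of Lemma (4.3). So these sets are disjoint, and
$$\frac{\theta^d}{8d\eta}\sum_{B\in\mathcal H}\operatorname{vol}B\le2^d\operatorname{vol}S.$$
As $\theta$ depends only on $d$, this is (4.9). $\square$

*Proof:* (of Theorem (2.3)) Choose $C_2\ge1/\varepsilon$ with $C_2^d\ge2/\kappa^2$, and put
$$R=\lceil C_2b^{1/d}\rceil,\qquad n=\lceil(m/b)^\gamma\rceil,\qquad\delta=\frac1{Rn},\qquad\rho=\frac{n+1}2 .$$
Then $\rho\delta^{d+2}\le n^{-(d+1)}R^{-(d+2)}\le(\varepsilon m^{-1/d})^{d+2}$. This is the first condition in (4.8), and it implies $\delta\le\varepsilon m^{-1/d}$.

*The distribution.* Divide $K$ into $R^d$ congruent cubes. Independently for each cube $Q$, choose a direction $i(Q)$ uniformly. Cut $Q$ into $n$ equal slices orthogonal to this direction, and choose one open slice $S_Q$ uniformly. Let $P$ have density
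$$\frac12+\frac n2\sum_Q1_{S_Q}.$$
It is admissible and has density $\rho$ on each $S_Q$.

Fix $f\in\mathcal F$, with its sets $G_i$. The variables
$$Y_Q=\operatorname{vol}(G_{i(Q)}\cap S_Q)/\operatorname{vol}S_Q\in[0,1]$$
are independent. By (4.6), their expectations sum to at least $R^dc_0/d=2\kappa R^d$. So the expected number of cubes with $Y_Q\ge\kappa$ is at least $\kappa R^d$. By Hoeffding's inequality, the probability that there are fewer than $\kappa R^d/2$ of them is at most $\exp(-\kappa^2R^d/2)\le e^{-b}$.

Since $2^be^{-b}<1$, we can fix the slices so that, for every $f\in\mathcal F$, at least $\kappa R^d/2$ of them satisfy (4.8). Each slice has probability at least $R^{-d}/2$. By Lemma (4.7), for every $f\in\mathcal F$ and every reduced $f$-optimal partition, the pieces $B\cap S_Q$ which are not small have total probability at least $\kappa^2/8$.

*The test function.* Fix a smooth $\psi\ge0$ which equals $1$ on $[0,1]^d$ and vanishes outside $[-1,2]^d$. For a cube $Q$ with lowest corner $z_Q$, use the coordinates $u=R(x-z_Q)$. Within $Q$ the slice is given by $u_{i(Q)}\in I_Q$, where $I_Q$ is an interval of length $1/n$. Put
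$$H_Q(t)=n\int_{I_Q}(t-y)_+\,dy,\qquad g_Q(x)=R^{-2}\psi(u)H_Q(u_{i(Q)}).$$
On $[-1,2]$ we have $0\le H_Q\le2$, $0\le H_Q'\le1$ and $H_Q''=n1_{I_Q}$ almost everywhere. Thus $g_Q$ has a Lipschitz gradient of norm at most $C$, and almost everywhere
$$D^2g_Q\succeq n1_{S_Q}\,e_{i(Q)}e_{i(Q)}'-C\,\mathrm{Id}.$$
Each point lies in the supports of at most $4^d$ of these functions. For large $C_3$, the function $g_0=\sum_Qg_Q+C_3\|x\|^2$ therefore satisfies
$$D^2g_0\succeq\mathrm{Id}+n\sum_Q1_{S_Q}\,e_{i(Q)}e_{i(Q)}' .$$
Its gradient on $K$ is bounded by a constant $C_4$. Hence $g=g_0/C_4$ belongs to $\mathcal G$.

*The loss.* On a piece $T=B\cap S_Q$ the conditional distribution is uniform. The Hessian bound and Jensen's inequality give
$$J_{g_0}(T)\ge\frac{P(T)}2\Big(\sum_l\operatorname{Var}(X_l|T)+n\operatorname{Var}(X_{i(Q)}|T)\Big).$$
If $T$ is not small, its width exceeds $\eta/(Rn)$ in direction $i(Q)$ or $\eta/R$ in another direction. In either case Lemma (5.2) yields $J_{g_0}(T)\ge cP(T)/(nR^2)$. By the superadditivity noted after (4.1),
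$$L_g(\mathcal B,P)\ge\frac{c}{nR^2}\ge c\,b^{-2/d}\Big(\frac mb\Big)^{-\gamma}=c\,m^{-2/d}\Big(\frac mb\Big)^{1/(d+1)}.\qquad\square$$

We turn to the upper bounds. They rest on one lemma, which uses the bounded total curvature of a Lipschitz convex function.

**(4.10) LEMMA** *Let $P$ be any distribution on $K$, let $\mathcal B$ be a partition, and let $a_j\in\mathbb R^d$. Put $D(x)=\|x-a_j\|$ on $B_j$, and assume $D\le\sqrt d$ almost surely. Let $0<\omega\le1$ and $\delta>0$. Suppose that*
$$P(T\cap\{D>r\})\le\mu(r)$$
*for all $r\ge\delta$ and all cubes $T$ of diameter $\omega r$. Then*
$$\Lambda(\mathcal B,P)\le2\delta+C(d,\omega)\sum_r\mu(r)\,r^{2-d},$$
*where $r$ runs over those of $\delta,2\delta,4\delta,\dots$ which are at most $\sqrt d$.*

*Proof:* Extend $g\in\mathcal G$ to a convex 1-Lipschitz function on $\mathbb R^d$, and let $\ell_j$ now support $g$ at $a_j$. By (4.1), $L_g\le\sum_j\int_{B_j}(g-\ell_j)\,dP$. The set $\{D\le\delta\}$ contributes at most $2\delta$.

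Fix $r$ and cover $K$ by a grid of cubes of diameter $\omega r$. Put $t=9\sqrt d\,r$ and $H(u)=\sum_i\Delta_{te_i}g(u)$. We claim that
$$(g-\ell_j)(x)\le2H(u)$$
whenever $x\in B_j$, $D(x)\le2r$, and $u$ lies in the same cube as $x$.

To see this, subtract a support function at $u$, so that $g\ge0$ and $g(u)=0$. Then $g\le H(u)$ on the convex hull of the points $u\pm te_i$, which contains the ball of radius $9r$ about $u$. This ball contains $x$ and $2a_j-x$. Hence $g(x)\le H(u)$ and
$$\ell_j(x)=2g(a_j)-\ell_j(2a_j-x)\ge-H(u),$$
which proves the claim.

Now average over $u$ in each cube. The cubes meeting $K$ lie in a bounded box $K^*$ depending only on $d$. So the set $\{r<D\le2r\}$ contributes at most
$$C(d,\omega)\,\mu(r)\,r^{-d}\int_{K^*}H(u)\,du .$$
By Lemma (5.3), applied on lines parallel to the axes, the integral is at most $Cr^2$. $\square$

In the remaining upper bounds we may assume $m\ge8$, since always $\Lambda\le\sqrt d$. We shall use the following pigeonhole fact. Suppose that each of $m$ classes carries a point in a fixed bounded box. At least $m/2$ classes have probability at most $2/m$. Dividing the box into at most $m/8$ congruent parts, we find four of these classes whose points are within $Cm^{-1/d}$ of each other.

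*Proof:* (of Theorem (2.4)) Here constants may depend on $\beta/\alpha$. The support function $\ell_y$ of $f$ at $y$ satisfies
$$\tfrac\alpha2\|x-y\|^2\le(f-\ell_y)(x)\le\tfrac\beta2\|x-y\|^2 .$$
Take $a_j=\bar x_j$ and $\omega=\sqrt{\alpha/(2\beta)}$. Let $T$ be a cube of diameter $\omega r$, put $U=K\cap T\cap\{D>r\}$, and suppose $P(U)>0$. For $y\in U$ we have $\ell_y-\ell_j\ge\alpha r^2/4$ on $U\cap B_j$. By (4.2), the partition must have exactly $m$ classes.

Group the four classes given by the pigeonhole fact into two pairs. One pair $B_j,B_k$ carries at most half of the mass of $U$. Merge this pair and use $\ell_k$ on it. Use $\ell_y$ on the new class $U\setminus(B_j\cup B_k)$. Then (4.2) gives
$$\frac{\alpha r^2}8P(U)\le P(B_j)(f-\ell_k)(\bar x_j)\le C\beta\,m^{-1-2/d}.$$
Thus Lemma (4.10) applies with $\mu(r)=Cm^{-1-2/d}r^{-2}$, and
$$\Lambda\le2\delta+Cm^{-1-2/d}\delta^{-d}.$$
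Choose $\delta=m^{-\gamma}$. $\square$

*Proof:* (of Theorem (2.6)) *Upper bounds.* Let $a_1,\dots,a_m$ be optimal for $\Phi$, and let $D(x)=\min_j\|x-a_j\|$. Then $D\le\sqrt d$ almost surely, since otherwise projecting the $a_j$ onto the closed cube would lower the cost.

Let $\lambda$ now denote the smallest increase in cost caused by deleting one $a_j$. After this deletion, insert a point of a cube $T$ of diameter $r/2$. Deletion does not decrease $D$, so the insertion saves at least $(\Phi(r)-\Phi(r/2))P(T\cap\{D>r\})$. By optimality, Lemma (4.10) applies with $\omega=1/2$ and
$$\mu(r)=\frac{\lambda}{\Phi(r)-\Phi(r/2)} .$$
If some $a_j$ has a class of probability zero, then $\lambda=0$. Otherwise all $a_j$ are within $\sqrt d$ of $K$. We consider three penalties.

(a) Let $\Phi(r)=r$. Deleting $a_j$ costs at most $P(B_j)\|a_j-a_k\|$ for any $k\ne j$. The pigeonhole fact gives $\lambda\le Cm^{-1-1/d}$, and hence
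$$\Lambda\le2\delta+Cm^{-1-1/d}\sum_rr^{1-d}.$$
The choice $\delta=m^{-(d+1)/d^2}$ proves assertion 1, and the upper bound in assertion 3 for $d=1$.

(b) Let $d\ge3$, $\delta=m^{-1/(d-1)}$ and $\Phi(r)=1-(1+r/\delta)^{-1/2}$. Deleting the point with the lightest class shows that $\lambda\le1/m$. For $r\ge\delta$ we have $\Phi(r)-\Phi(r/2)\ge(r/2)\Phi'(r)\ge c(\delta/r)^{1/2}$. Therefore
$$\Lambda\le2\delta+\frac Cm\sum_r(r/\delta)^{1/2}r^{2-d}\le2\delta+\frac{C\delta^{2-d}}m\le C\delta .$$

(c) Let $d=2$, $\delta=1/m$ and $\Phi(r)=\log(1+r/\delta)$. The same deletion gives $\lambda\le C(\log m)/m$. For $r\ge\delta$ we have $\Phi(r)-\Phi(r/2)\ge\log(4/3)$. The sum has at most $C\log m$ terms, so $\Lambda\le C(\log m)^2/m$.

*Lower bounds.* The lower bound in assertion 3 is contained in Lemma (5.5). For assertion 2, let $\delta=cm^{-1/(d-1)}$ with $c$ small. Choose $z_1,\dots,z_m\in K$ on the hyperplane $x_1=1/2$, at mutual distances greater than $8\delta$. Let $P$ be uniform on the $2m$ points $z_k\pm\delta e_1$.

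Given $\Phi$, define the cost of a pair as the sum of $\Phi(D)$ over its two points. Let $w$ be the least cost of serving a pair by a single prototype. Then $0\le w\le\Phi(2\delta)$, and the optimal total cost is at most $mw$.

Let $N_k$ be the number of prototypes within $4\delta$ of $z_k$, so that $\sum_kN_k\le m$. A point of the $k$-th pair which is served from outside this ball costs at least $\Phi(3\delta)>w$. Hence the pair costs at least $(2-N_k)w$. The inequality is strict if $N_k=0$. It is also strict if $N_k=1$ and one of the two points has a nearest prototype outside the ball.

These lower bounds sum to at least $mw$, so at an optimum all of them are equalities. Consequently every $N_k$ equals $1$, and the classes are exactly the pairs. For $g(x)=|x_1-1/2|$ the loss is $\delta$. $\square$

## 5 Appendix: Some facts from convex geometry

The following facts are standard. We include proofs in the form needed above.

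**(5.1) LEMMA** *A bounded open convex set $B$ of volume $v>0$ contains a point $z$ with $\operatorname{vol}(B\cap(2z-B))\ge2^{-d}v$.*

*Proof:* As a function of $z$, this volume vanishes outside $B$. By Fubini's theorem its integral is $2^{-d}v^2$. $\square$

**(5.2) LEMMA** *If $X$ is uniform on a bounded open convex set of width $w$ in the $l$-th coordinate, then $\operatorname{Var}X_l\ge w^2/(32d^2)$.*

*Proof:* The closure of the set contains a double cone of total height $w$ over each section orthogonal to $e_l$. Hence the density of $X_l$ is at most $d/w$. So $|X_l-EX_l|\ge w/(4d)$ with probability at least $1/2$. $\square$

**(5.3) LEMMA** *If $u$ is convex and $L$-Lipschitz on $[p-r,q+r]$, then $\int_p^q\Delta_ru(y)\,dy\le2Lr^2$.*

*Proof:* We have $\Delta_ru(y)=\int(r-|y-t|)_+\,u''(dt)$. The kernel has integral $r^2$, and the measure $u''$ has mass at most $2L$ on the open interval. $\square$

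**(5.4) LEMMA** *Let $V$ be a nonempty bounded open symmetric convex set, let $\varphi:z+V\to[0,\sigma]$ be convex, and let $0<t\le1$. For all $x$ in a subset of $z+V$ of volume at least $c\operatorname{vol}V$,*
$$\operatorname{vol}\{h:\ x\pm h\in z+V,\ \Delta_h\varphi(x)\le t^2\sigma\}\ge c\,t^d\operatorname{vol}V.$$

*Proof:* The assertion is affinely invariant. By John's ellipsoid theorem we may assume that $z=0$, $[-3,3]^d\subseteq V$ and $\operatorname{vol}V\le C$. On $[-2,2]^d$ the function is $\sigma$-Lipschitz in each coordinate.

Put $r=t/\sqrt{2d}$. By Lemma (5.3), the average of $\sum_i\Delta_{re_i}\varphi$ over $[-1,1]^d$ is at most $d\sigma r^2=t^2\sigma/2$. So this sum is at most $t^2\sigma$ on at least half of that cube. At such a point the convex set of increments contains all the vectors $\pm re_i$, and its volume is at least $(2r)^d/d!$. $\square$

**(5.5) LEMMA** *For every $g\in\mathcal G$ and every $P$ on $K$, some partition with at most $m$ classes has $L_g\le Cm^{-2/d}$. For the uniform distribution, every such partition has $L_g\ge cm^{-2/d}$, where $g(x)=\|x\|^2/(2\sqrt d)$.*

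*Proof:* Choose a subgradient $a(x)$ at each $x\in K$. The points $x+a(x)$ can be covered by $m$ sets of diameter $Cm^{-1/d}$, and
$$g(x)-g(y)-a(y)'(x-y)\le(a(x)-a(y))'(x-y)\le\tfrac14\|x+a(x)-y-a(y)\|^2 .$$
So a maximum of at most $m$ support functions approximates $g$ within $Cm^{-2/d}$. By (4.1), the partition according to the largest of them proves the first assertion.

Among sets of volume $v$, a ball has the smallest moment of inertia, namely $cv^{1+2/d}$. Summing over the classes and using convexity in $v$ gives the second assertion. $\square$
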